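\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Limits for Weak Mean and Quantile Factors\\ in Universal Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how little influence a factor can have on the mean, or on one quantile, of an outcome and still be selected. We use the universal factor model of Chen and Feng with $N\asymp T$, independent shocks, a known number $r\ge2$ of strong universal factors, densities locally bounded above and below, and loading functions of H\"older smoothness $s\in[1,2]$. Under two moments, the minimax rate for the normalized singular values of the mean matrix is $N^{-3/4}$. For a quantile matrix it is $N^{-3/4}+(N\log N)^{-s/2}$ when $s>1$; at $s=1$ our bounds differ by a factor $\sqrt{\log N}$. Chen and Feng count the factors of strength at least $N^{\alpha}$ for $\alpha>0$. The true boundary is $\alpha=-1/2$ for the mean and $\alpha=\max\{-1/2,1-s\}$ for a quantile. We also bound the minimax error for the space spanned by the mean or quantile factors, when its dimension is between $2$ and $r-1$. The $\sqrt N$-rate is attainable if and only if $\alpha\ge0$ for the mean and $\alpha\ge2-s$ for a quantile.
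\end{abstract}

\section{Introduction}

Applications of factor models often need to know which feature of the outcome a factor moves. A shock to the level of asset returns plays a different role from a shock to their dispersion. A factor that shifts the lower tail of output growth matters for risk even if it leaves the median alone.

\citet{CF}, henceforth CF, put all such factors into one model,
\begin{equation}\label{eq.model}
Y_{it}=\lambda_i(U_{it})'f_t,\qquad U_{it}\sim\text{Unif}[0,1],\qquad i\le N,\ t\le T .
\end{equation}
They recover the span of the $r$ \emph{universal factors} at the $\sqrt N$-rate when the loadings are strong after integration over quantile levels. They then ask how many of these factors influence the mean, or a given quantile. Say that a factor has strength $N^\alpha$ if the corresponding singular value of the mean or quantile matrix, divided by $\sqrt{NT}$, has order $N^{(\alpha-1)/2}$. CF estimate these singular values with error $O_p(N^{-1/2})$. Their Theorem 6.2 thereby counts the factors of strength at least $N^\alpha$ for every $\alpha\in(0,1]$.

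It is natural to expect that $\alpha=0$ is the limit. Principal components become inconsistent there \citep{On}, and in Gaussian white noise a weaker factor cannot be detected consistently \citep{OMH}. For illustration of why this is misleading, consider
\[
Y_{it}=1+b_ig_t+(2+g_t)\varepsilon_{it},\qquad \sum_ib_i=0,\qquad \sum_ib_i^2=N^\alpha,
\]
where the latent $g_t=\pm1$ sum to zero and the $\varepsilon_{it}$ are independent standard normal. The variances reveal $g_t$. Deciding whether $g_t$ also moves the mean is then a test about $N$ regression slopes, and such a test has power once $T\sum_ib_i^2\gg\sqrt N$. This suggests the boundary $\alpha=-1/2$. To reach it in general, one must resolve loadings of size $N^{-3/4}$ with estimated factors whose errors have size $N^{-1/2}$. At a quantile, one must also cope with $N$ incidental parameters that enter nonlinearly.

This paper shows that the first difficulty costs nothing and that the second has an exact price. Suppose that $N\asymp T$, the shocks are independent, the universal factors are strong, $r\ge2$ is known, and the densities are locally bounded above and below. Let $s\in[1,2]$ be the H\"older smoothness of $\lambda_i(\cdot)$. Table \ref{tab} lists our results. Its last column concerns the space spanned by the mean or quantile factors, when that space has dimension between $2$ and $r-1$ and its weakest factor has strength at least $N^\alpha$.

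\begin{table}[h]
\centering
\caption{Minimax limits under Assumptions \ref{a1} to \ref{a3}}\label{tab}
\begin{tabular}{lccc}
\toprule
Target & Singular values & Selection iff & $\sqrt N$-rate for the space iff\\
\midrule
Mean (two moments) & $N^{-3/4}$ & $\alpha>-1/2$ & $\alpha\ge0$\\
Quantile, $3/2\le s\le2$ & $N^{-3/4}$ & $\alpha>-1/2$ & $\alpha\ge2-s$\\
Quantile, $1<s<3/2$ & $(N\log N)^{-s/2}$ & $\alpha\ge1-s$ & $\alpha\ge2-s$\\
\bottomrule
\end{tabular}
\end{table}

Three conclusions follow. First, under the smoothness that CF assume, their range for selection extends to $\alpha>-1/2$ and no further. Second, half a derivative of the density is necessary and sufficient for this full extension at a quantile, whereas CF assume sixteen derivatives. If the loadings are only Lipschitz ($s=1$), the quantile boundary returns to $\alpha=0$ while the mean boundary stays at $-1/2$. Third, the $\sqrt N$-rate for the universal factors does not always pass to the subspace that moves the mean or a quantile. It does pass to it at $\alpha=0$, where principal components are inconsistent, for the mean and for quantiles with $s=2$.

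The main lower bound rests on a family of distributions with small periodic ripples. Placing the individual effects on a lattice, and then shifting the lattice, adds a quantile factor without visibly changing the law of the data. Our baseline estimator attains the boundary exponents without knowing $s$. It uses the inverse density weights of CF for a new purpose: they turn the error in the estimated factors into a common rotation, which cannot create a spurious factor. A second estimator deconvolves the remaining estimation error and gains the logarithmic factor when $1<s<2$.

Our paper adds to the literature on weak factors, including \citet{On}, \citet{BN} and \citet{BKP}. \citet{CDG} count strong quantile factors, and \citet{Liu} proves a minimax lower bound for their common component, which has order $N^{-1/2}$ under independence. We know of no earlier selector of latent mean or quantile factors for $\alpha<0$, nor of a lower bound for the selection problem of CF.

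Several ingredients are borrowed. With observed factors, the scale $\sqrt N/T$ for a sum of squared coefficients is classical \citep{IS,PY}. The matching subspace rate for Gaussian matrices is due to \citet{CZ}, and our cross-products play the role of the diagonal correction in \citet{ZCW}. \citet{WSZ} combine sample splitting with row and column quantile regressions, and \citet{AHW} derive the incidental parameter bias of panel quantile regression for smooth distributions. Logarithmic gains for nonsmooth functionals go back to \citet{LNS} and \citet{CL}. Our kernel is that of \citet{SC}. That Gaussian noise hides the coset of a lattice is the smoothing principle of \citet{MR}.

Section \ref{sec.model} sets up the model and Section \ref{sec.lower} gives the lower bounds. Sections \ref{sec.base} and \ref{sec.dec} present the two estimators, Section \ref{sec.sel} treats selection, and Section \ref{sec.con} concludes. The theorems are proved in the Appendix and the lemmas in the Supplemental Appendix.

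\section{The Model}\label{sec.model}

We observe $Y_{it}$ from \eqref{eq.model}, with nonrandom $f_t\in\mathbb R^r$ and $\lambda_i(\cdot)$. Fix $r\ge2$, $s\in[1,2]$, a constant $B\ge1$, a compact interval $\cU\subset(0,1)$, and a level $\tau$ in its interior. Let $T=T_N$ satisfy $N/B\le T\le BN$. The matrices $F$ and $\Lambda(u)$ have rows $f_t'$ and $\lambda_i(u)'$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and a dot for a derivative in $u$.

\begin{assum}\label{a1}
The $U_{it}$ are independent and uniform, and $Q_{it}(u):=\lambda_i(u)'f_t$ is strictly increasing on $(0,1)$.
\end{assum}
\begin{assum}\label{a2}
$|f_t|\le B$, $F'F/T\succeq I_r/B$, and $N^{-1}\int_{\cU}\Lambda(u)'\Lambda(u)\,du\succeq I_r/B$.
\end{assum}
\begin{assum}\label{a3}
Each $\lambda_i$ is continuously differentiable on $\cU$. For $u,u'\in\cU$,
\[
|\lambda_i(u)|\le B,\quad|\dot\lambda_i(u)|\le B,\quad|\dot\lambda_i(u)-\dot\lambda_i(u')|\le B|u-u'|^{s-1},\quad\dot Q_{it}(u)\ge1/B .
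\]
\end{assum}

The density of $Y_{it}$ at its $u$-th quantile is $1/\dot Q_{it}(u)\in[B^{-2},B]$, so it has smoothness $s-1$.

\subsection{The Parameters of Interest}

For the \emph{quantile target}, let $\lambda_i=\lambda_i(\tau)$ and let $\cP$ be the class of models satisfying Assumptions \ref{a1} to \ref{a3}. For the \emph{mean target}, add the condition $\E Y_{it}^2\le B$ to the definition of $\cP$ and let $\lambda_i=\int_0^1\lambda_i(u)\,du$. Assumption \ref{a2} then gives $\int_0^1|\lambda_i(u)|^2du\le B^2$, so $|\lambda_i|\le B$ for both targets.

Let $\Lambda$ have rows $\lambda_i'$. Then $L=\Lambda F'$ is the matrix of $\tau$-th quantiles or of means. We study the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $L/\sqrt{NT}$ and the row space $\cV\subset\mathbb R^T$ of $L$. This is the space spanned by the quantile or mean factors. Let $\cP(k,\sigma)$ contain the models in $\cP$ with $\sigma_k\ge\sigma$ and $\sigma_{k+1}=0$. The distance $\dist$ between two subspaces is the operator norm of the difference of their projections.

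All rates will be expressed through
\begin{equation}\label{eq.rates}
\psi(\delta)=N^{-3/4}+\delta,\qquad
\Psi(\delta,\sigma)=\min\Big\{1,\ \frac1{\sqrt N}+\frac1{N^{3/2}\sigma^2}+\frac\delta\sigma\Big\},
\end{equation}
and
\[
\delta_N=0\ \text{ for the mean target},\qquad\delta_N=(N\log N)^{-s/2}\ \text{ for the quantile target}.
\]
Since $1/(N\sigma)$ is the geometric mean of $N^{-1/2}$ and $N^{-3/2}\sigma^{-2}$, all values $\delta\in[0,1/N]$ give the same orders in \eqref{eq.rates}.

\subsection{Comparison with the Conditions of Chen and Feng}

Assumptions \ref{a1} and \ref{a2} are the independence, monotonicity and strength conditions of CF. We do not need their distinct eigenvalues or their conditions on subsamples. Their Assumption 6 bounds the densities below on compact sets and bounds at least sixteen derivatives. Because $\lambda_i(u)=(F'F)^{-1}\sum_tf_tQ_{it}(u)$, their conditions imply our Assumption \ref{a3} with $s=2$ and some $B$. The case $s=1$ corresponds to their Lipschitz condition together with bounds on the densities.

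\section{The Lower Bounds}\label{sec.lower}

The following example shows how a quantile factor can be hidden.

\begin{exm}[A factor hidden by a lattice]\label{ex}
Let $\tau=1/2$ and $X_{it}=\vartheta_i+\varepsilon_{it}$, with centered normal errors. For $g_t\in\{0,1\}$, set
\[
Y_{it}=X_{it}+g_t\,\delta_0\sin(2\pi X_{it}/w),\qquad\delta_0=w^s/(4\pi),\qquad w\le1 .
\]
The map from $X_{it}$ to $Y_{it}$ is increasing and has smoothness $s$ uniformly in $w$. If every $\vartheta_i$ lies in $w\mathbb Z$, the median of $Y_{it}$ is $\vartheta_i$. If every $\vartheta_i$ lies in $w(\mathbb Z+1/4)$, the median is $\vartheta_i+\delta_0g_t$, so $g_t$ becomes a median factor. The data reveal $\vartheta_i$ only up to a normal error of order $T^{-1/2}$. For $w=(T\log N)^{-1/2}$ and suitably drawn $\vartheta_i$, even all $N$ units together cannot tell the two lattices apart.
\end{exm}

\begin{thm}\label{thm.lower}
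There is $B_0=B_0(r,\cU,\tau)$ such that, for $B\ge B_0$, $s\in[1,2]$ and either target, the following hold for some $c,C>0$ and all large $N$.
\begin{itemize}
\item[(i)] Let $2\le k\le r$ and $0<\beta\le c\,\psi(\delta_N)$. There are sets $\mathcal H_0,\mathcal H_1\subset\cP$, on both of which $\sigma_{k-1}\ge c$ and $\sigma_{k+1}=0$, such that
\[
\sigma_k=0\ \text{ on }\mathcal H_0,\qquad\beta/C\le\sigma_k\le C\beta\ \text{ on }\mathcal H_1,
\]
and every test between them errs with probability at least $1/4$ at some member. In particular, no estimator of $\sigma_k$ has error $o_p(\psi(\delta_N))$ uniformly on $\cP$.
\item[(ii)] Let $2\le k<r$ and $0<\sigma\le c$. Then
\[
\inf_{\hat\cV}\ \sup_{\cP(k,\sigma)}\Pr\big\{\dist(\hat\cV,\cV)\ge c\,\Psi(\delta_N,\sigma)\big\}\ge1/4 .
\]
\end{itemize}
With $\delta_N$ replaced by $0$, both parts hold among models whose outcomes are normal with variances in $[1,5]$.
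\end{thm}

\begin{remark}
The normal models satisfy the density condition of CF, so smoothness beyond $s=2$ cannot improve the rates. If distinct eigenvalues are required, multiply the outcomes in the $j$-th group of periods of Appendix \ref{app.lower} by $D^j$ for a large constant $D$. This is a bijection of the data and changes only the constants.
\end{remark}

\begin{remark}
The factors are the same under $\mathcal H_0$ and $\mathcal H_1$. Part (i) therefore holds even if $F$ is observed.
\end{remark}

\section{The Baseline Estimator}\label{sec.base}

\subsection{Sample Splitting and Preliminary Factors}

We treat $r$, $B$ and $\cU$ as known. Give each cell $(i,t)$ an independent label $\ell_{it}$, uniform on $\{0,\ldots,J-1\}$. We take $J=7$ here and $J=23$ in Section \ref{sec.dec}. The cells with label $l$ form fold $l$. Row and column averages on that fold are
\[
\A_{il}\,x_t=\frac JT\sum_{t:\ell_{it}=l}x_t,\qquad\A^{tl}x_i=\frac JN\sum_{i:\ell_{it}=l}x_i .
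\]
We omit $l$ when the fold is clear, and read the inverse of a singular matrix as zero.

Let $u_1,\ldots,u_M$ be the midpoints of $M=\lceil2B^3\rceil$ equal subintervals of $\cU$, and let $\rho_u(x)=x(u-1\{x\le0\})$. The preliminary factors $\hat F=(\hat f_1,\ldots,\hat f_T)'$ are the $g_t$ in a global minimizer of
\begin{equation}\label{eq.pilot}
\sum_{m=1}^M\ \sum_{(i,t):\ell_{it}=0}\rho_{u_m}(Y_{it}-a_{im}'g_t)\quad\text{subject to}\quad|a_{im}|,|g_t|\le B^2,\quad\sum_tg_tg_t'=TI_r .
\end{equation}
This is the baseline criterion of CF, unsmoothed and restricted to one fold.

\subsection{Loadings with Small Bias}

Let $h=N^{-1/2}$.

\begin{alg}[Loading of unit $i$ at level $u$]\label{alg1}
Each step uses a new fold.
\begin{enumerate}
\item Let $\check\theta_i$ minimize $\A_i\rho_u(Y_{it}-\theta'\hat f_t)$ over $|\theta|\le B^2$.
\item Let $\hat\Omega_i=h^{-1}\A_i[1\{0<Y_{it}-\check\theta_i'\hat f_t\le h\}\hat f_t\hat f_t']$. Set $\hat\nu_i=\hat\Omega_i^{-1}\A_i\hat f_t$ if $\hat\Omega_i\succeq I_r/(4B^2)$, and $\hat\nu_i=0$ otherwise.
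\item With $S_i=\A_i\hat f_t\hat f_t'$, set
\[
\hat\theta_i=\check\theta_i+S_i^{-1}\A_i\big[\hat f_t\,(\hat\nu_i'\hat f_t)\,(u-1\{Y_{it}\le\check\theta_i'\hat f_t\})\big].
\]
\end{enumerate}
\end{alg}

Step 2 inserts the kernel estimator of \citet{Po} into the formula for the inverse density in Remark 4.2 of CF. Step 3 regresses a recentered influence function \citep{FFL} on $\hat f_t$, and is a feasible version of the regression in their Remark 4.7. Without the weight $\hat\nu_i'\hat f_t$, the error in $\hat F$ would transform each unit's loading by a different matrix. With it, the matrix is the same for all units to first order.

For the quantile target, we use Algorithm \ref{alg1} with $u=\tau$. For the mean target, we use $\hat\theta_i=S_i^{-1}\A_i\hat f_tY_{it}$ on one new fold. We do this twice on disjoint folds, and collect the results in $N\times r$ matrices $\hat\Theta_1$ and $\hat\Theta_2$. Define
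\begin{equation}\label{eq.A}
\hat A=\frac{\hat\Theta_1'\hat\Theta_2+\hat\Theta_2'\hat\Theta_1}{2N}.
\end{equation}
Squaring a single estimate would add its sampling variance, of order $1/T$, to the eigenvalues. The cross-product avoids this. Let $\hat\sigma_j^2$ be the positive part of the $j$-th largest eigenvalue of $\hat A$. For a given $k$, let $\hat\cV$ be the image under $\hat F$ of the span of its $k$ leading eigenvectors.

\subsection{Rate of Convergence}

\begin{thm}\label{thm.base}
Let $s\in[1,2]$. Put $\delta=0$ for the mean target and $\delta=N^{-s/2}$ for the quantile target. For $1\le k\le r$ and any positive sequence $\sigma$,
\begin{align}
\max_{j\le r}|\hat\sigma_j-\sigma_j|&=O_p(\psi(\delta))&&\text{uniformly on }\cP,\label{eq.up1}\\
\dist(\hat\cV,\cV)&=O_p(\Psi(\delta,\sigma))&&\text{uniformly on }\cP(k,\sigma).\label{eq.up2}
\end{align}
\end{thm}

The estimator does not depend on $s$. It matches Theorem \ref{thm.lower} for the mean and for $s=2$, and it matches part (i) for $s\ge3/2$. In the remaining cases it loses at most a factor $(\log N)^{s/2}$.

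\section{The Deconvolution Estimator}\label{sec.dec}

\subsection{The Value of Deconvolution}

The bias $N^{-s/2}$ arises because Algorithm \ref{alg1} evaluates a distribution function at a point that misses the true quantile by about $N^{-1/2}$. That error cannot be made smaller. It can, however, be made nearly normal, with mean zero and a computable variance. Its effect can then be undone at frequencies up to order $\sqrt{N\log N}$, which is the frequency of the ripples in Example \ref{ex}.

Let $1<s<2$ and $\epsilon_s=(s-1)(2-s)/16$. Fix an even, infinitely differentiable function $\chi$ supported in $(-1,1)$, with $\chi(0)=1$.

\begin{alg}[Deconvolved loadings]\label{alg2}
The steps use eleven new folds in all.
\begin{enumerate}
\item On three folds, run Algorithm \ref{alg1} at every level $u_m$ to obtain $\hat\nu_{im}$ and $\hat\theta_{im}$.
\item On one fold, let $\Sigma_t=\A^t\sum_m\hat\theta_{im}\hat\theta_{im}'$ and
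\[
\hat e_t=\Sigma_t^{-1}\A^t\sum_m\hat\theta_{im}(\hat\nu_{im}'\hat f_t)(u_m-1\{Y_{it}\le\hat\theta_{im}'\hat f_t\}).
\]
\item On six folds, run Algorithm \ref{alg1} twice at level $\tau$. Keep $(\check\theta_i,\hat\nu_i,\hat\theta_i)$ from the first run. Keep only the output of step 2 from the second run, and call it $\hat\nu_i^*$. Set $\tilde Q_{it}=\hat\theta_i'\hat f_t+\check\theta_i'\hat e_t$.
\item The number $\tilde Q_{it}$ is an affine function of the indicators displayed in the formulas for $\hat\theta_i$ and $\hat e_t$. Holding its coefficients fixed, compute its variance $v_{it}$ as if different cells were independent and indicators of one cell at levels $u,u'$ had covariance $\min(u,u')-uu'$. Let $K_{it}$ be the function with Fourier transform
\begin{equation}\label{eq.K}
\chi(w_{it}\omega)\exp(v_{it}\omega^2/2),\qquad w_{it}^2=\frac{v_{it}+h^2}{\epsilon_s\log N}.
\end{equation}
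\item On one fold, with $I_{it}=\int K_{it}(y)1\{Y_{it}\le\tilde Q_{it}+y\}\,dy$, set
\[
\tilde\theta_i=S_i^{-1}\A_i\big[\hat f_t\{\tilde Q_{it}+(\hat\nu_i^{*\prime}\hat f_t)(\tau-I_{it})\}\big].
\]
\end{enumerate}
\end{alg}

\subsection{Rate of Convergence}

\begin{thm}\label{thm.dec}
Consider the quantile target with known $s\in(1,2)$. Form \eqref{eq.A} from two runs of Algorithm \ref{alg2} on disjoint folds. Then \eqref{eq.up1} and \eqref{eq.up2} hold with $\delta=(N\log N)^{-s/2}$.
\end{thm}

Theorems \ref{thm.lower}, \ref{thm.base} and \ref{thm.dec} identify $\psi(\delta_N)$ and $\Psi(\delta_N,\sigma)$ as minimax rates, in the ranges of Theorem \ref{thm.lower}, for the mean and for quantiles with $1<s\le2$. Taking $\sigma\asymp N^{(\alpha-1)/2}$ gives the last column of Table \ref{tab}. That column also holds at $s=1$.

\begin{remark}
At $s=1$ we do not close the gap between $(N\log N)^{-1/2}$ in the quantile lower bound and $N^{-1/2}$ in the upper bound. Algorithm \ref{alg2} needs uniformly consistent inverse densities, which this class does not provide.
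\end{remark}

\section{Selecting Factors of a Given Strength}\label{sec.sel}

Call a sequence of models in $\cP$ \emph{regular} if, for each $j\le r$, either $\sigma_j^2\asymp N^{\alpha_j-1}$ for a real constant $\alpha_j$, or $\sigma_j=0$ and we set $\alpha_j=-\infty$. Let $r(\alpha)=\#\{j:\alpha_j\ge\alpha\}$. An exponent $\alpha\le1$ is \emph{selectable} if some estimator equals $r(\alpha)$ with probability tending to one along every regular sequence. Following CF, we threshold the singular values:
\[
\hat r(\alpha)=\sum_{j=1}^r1\Big\{\hat\sigma_j\ge\frac{N^{(\alpha-1)/2}}{\log\log N}\Big\}.
\]

\begin{thm}\label{thm.sel}
Let $B\ge B_0$ and $\alpha\le1$.
\begin{itemize}
\item[(i)] For the mean target with $s\in[1,2]$, and for the quantile target with $s\in[3/2,2]$, $\alpha$ is selectable if and only if $\alpha>-1/2$.
\item[(ii)] For the quantile target with $1<s<3/2$, $\alpha$ is selectable if and only if $\alpha\ge1-s$.
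\item[(iii)] For the quantile target with $s=1$, every $\alpha>0$ is selectable and no $\alpha<0$ is.
\end{itemize}
The positive statements are attained by $\hat r(\alpha)$. The baseline estimator suffices except at $\alpha=1-s$ in (ii), where we use Algorithm \ref{alg2}.
\end{thm}

\section{Conclusion}\label{sec.con}

In a balanced panel with independent shocks, a strong universal factor can be selected as a mean factor at any strength of larger polynomial order than $N^{-1/2}$. At a quantile, the same range is available exactly when $s\ge3/2$. We leave open the logarithmic factor, and with it the endpoint $\alpha=0$, for quantiles with $s=1$. Our estimators are built to establish rates. They split the sample heavily and, like those of CF, start from a nonconvex criterion. We have not studied their finite sample performance.

\appendix

\section{Proof of Theorem \ref{thm.lower}}\label{app.lower}

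\emph{A family of models.} Let $j(n)\in\{1,\ldots,r\}$ be congruent to $n$ modulo $r$. Period $t$ belongs to group $j(t)$. Let $\mathsf e_j$ be the coordinate vectors, and define the basis $\sv_1=(1,\ldots,1)'$ and $\sv_j=\mathsf e_j$ for $j\ge2$. With $\Phi$ the standard normal distribution function, let $z(u)=\Phi^{-1}(u)-\Phi^{-1}(\tau)$ for the quantile target and $z=\Phi^{-1}$ for the mean target. Set $f_t=\mathsf e_{j(t)}$, $c_{ij}=1+1\{j=j(i)\}$, $w=(T\log N)^{-1/2}$, and
\[
\lambda_{ij}(u)=m_{ij}+x_{ij}(u)+1\{j=r\}\,\delta_0\sin\frac{2\pi x_{ij}(u)}w,\qquad x_{ij}(u)=\vartheta_i+c_{ij}z(u).
\]
We take $\delta_0=0$, except in Step 2, where the target is the quantile and $\delta_0=w^s/(4\pi)$. Let $\mathcal I=\{i:j(i)=k\}$. For $i\notin\mathcal I$, put $\vartheta_i=0$ and $m_i=1\{j(i)<k\}\sv_{j(i)}$. For $i\in\mathcal I$, we will have $|\vartheta_i|\le1$ and $|m_i|\le2$.

The map $x\mapsto x+\delta_0\sin(2\pi x/w)$ has derivative in $[1/2,3/2]$. The increments of this derivative are at most $Cw^{s-1}\min\{1,|x-x'|/w\}\le C|x-x'|^{s-1}$. This gives Assumptions \ref{a1} and \ref{a3} and the moment bound when $B_0$ is large. For a unit vector $y$, the function $\lambda_i(u)'y$ is a constant plus $z(u)c_i'y+O(\delta_0)$. Hence $\int_\cU(\lambda_i(u)'y)^2du\ge c(c_i'y)^2-C\delta_0^2$. The $c_i$ cycle through the rows of $I_r+\sv_1\sv_1'$, and $F'F/T\to I_r/r$. So Assumption \ref{a2} holds too.

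The target loading is $\lambda_i=m_i+\vartheta_i\sv_1+\delta_0\sin(2\pi\vartheta_i/w)\sv_r$. In every construction below,
\begin{equation}\label{eq.form}
\lambda_i\in\{\vartheta_i\sv_1+\beta\sv,\ \vartheta_i\sv_1-\beta\sv\}\qquad(i\in\mathcal I),
\end{equation}
with $0\le\beta\le1$. In part (i), $\sv=\sv_r$, and $\mathcal H_0$ has $\beta$ replaced by zero. In part (ii), $\sv=\sv_k\pm\gamma\sv_r$ with $0\le\gamma\le1$. Since $k\ge2$, \eqref{eq.form} gives
\[
y'\Lambda'\Lambda y/N\asymp\sum_{j<k}(\sv_j'y)^2+\beta^2(\sv'y)^2 .
\]
Thus $\sigma_{k-1}\asymp1$, $\sigma_k\asymp\beta$ and $\sigma_{k+1}=0$. In part (ii) we take $\beta=C\sigma$. Then $\cV=F\operatorname{span}(\sv_1,\ldots,\sv_{k-1},\sv)$, and the two signs of $\gamma$ give spaces at distance at least $c\gamma$.

If two mixtures of models are within $1/2$ in total variation, every test between them errs with probability at least $1/4$ at some component. Steps 1 and 2 construct such mixtures.

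\emph{Step 1: random signs.} Let $\vartheta_i=0$ and let $\epsilon_i$ be independent random signs. For (i), compare $m_i=0$ with $m_i=\epsilon_i\beta\sv_r$ on $\mathcal I$. The standardized mean of unit $i$ in group $r$ is sufficient, and its law under the alternative is $N(\epsilon_ia,1)$ with $a^2\le T\beta^2$. The chi-square divergence of the mixture from the null is
\[
\cosh(a^2)^{|\mathcal I|}-1\le\exp(NT^2\beta^4/2)-1,
\]
which is small for $\beta\le cN^{-3/4}$.

For (ii), suppose $T\beta^2\le1$ and compare $m_i=\epsilon_i\beta(\sv_k+\gamma\sv_r)$ with $m_i=\epsilon_i\beta(\sv_k-\gamma\sv_r)$. The standardized means in groups $k$ and $r$ are sufficient. Their densities relative to $N(0,I_2)$ are
\[
p_\pm(x,y)=e^{-(a^2+b^2)/2}\cosh(ax\pm by)\ge e^{-1},\qquad a^2\le T\beta^2,\quad b^2\le T\beta^2\gamma^2 .
\]
With $\E_0$ denoting expectation under $N(0,I_2)$, the divergence for one unit is at most
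\[
e\,\E_0(p_+-p_-)^2=4e\sinh(a^2)\sinh(b^2)\le CT^2\beta^4\gamma^2 .
\]
So we may take $\gamma=c\min\{1,N^{-3/2}\beta^{-2}\}$. If $T\beta^2>1$, then $N^{-3/2}\beta^{-2}\le BN^{-1/2}$, and Step 3 covers this term.

\emph{Step 2: lattices.} Here $\delta_0\asymp\delta_N$. Given $d\in[-\delta_0,\delta_0]$, choose $y$ with $\delta_0\sin(2\pi y)=d$. Let $n=\sum_tc_{i,j(t)}^{-2}\in[T/4,T]$, which is the same for all $i\in\mathcal I$. Draw the $\vartheta_i$, $i\in\mathcal I$, independently from $w(\mathbb Z+y)$ with probabilities proportional to $e^{-n\vartheta^2/2}$. Then $\lambda_i=m_i+\vartheta_i\sv_1+d\,\sv_r$.

For fixed $m_i$, the data of unit $i$ are a fixed function of the normal variables $x_{i,j(t)}(U_{it})$. These have a sufficient statistic with law $N(\vartheta_i,1/n)$. Its marginal density at $x$ is proportional to
\[
e^{-nx^2/4}\sum_{\vartheta\in w(\mathbb Z+y)}e^{-n(\vartheta-x/2)^2}
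=e^{-nx^2/4}\,\frac{\sqrt{\pi/n}}w\sum_{q\in\mathbb Z}e^{-\pi^2q^2/(nw^2)}\cos\Big\{2\pi q\Big(y-\frac x{2w}\Big)\Big\},
\]
by Poisson summation. Since $nw^2\le1/\log N$, the last sum is $1+O(N^{-\pi^2})$ uniformly in $x$ and $y$. Hence the mixtures for any two values of $d$ are within $O(N^{1-\pi^2})$ in total variation. Conditioning on $\max_i|\vartheta_i|\le1$ changes them by at most $CNw^{-1}e^{-n/2}=o(1)$.

For (i) with $\beta\le\delta_0$, take $m_i=0$ and $d\in\{0,\beta\}$. For (ii), take $m_i=\beta\sv_k$ and $d=\pm\beta\gamma$, with $\gamma=\min\{1,\delta_0/\beta\}$.

\emph{Step 3: perturbed factors.} Let $\vartheta_i=0$ and $m_i=\beta\sv_k$ on $\mathcal I$, and call the resulting space $\cV_0$. It contains $1_T$, and its elements are constant on group 1. Let $\mathcal T$ consist of half the periods of group 1, rounded down. For $\omega\in\{0,1\}^{\mathcal T}$, multiply $f_t$ by $1+a\omega_t$ for $t\in\mathcal T$, where $a=cN^{-1/2}$. The model stays in $\cP(k,\sigma)$. Its space is $D_\omega\cV_0$, where $D_\omega$ is the diagonal matrix of multipliers.

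The Varshamov--Gilbert bound gives at least $2^{|\mathcal T|/8}$ vectors $\omega$ that differ pairwise in at least $|\mathcal T|/8$ places \citep[Lemma 2.9]{Ts}. At such a place, $D_{\omega'}^{-1}D_\omega1_T$ differs from one by at least $a/2$. It equals one on the unperturbed half of group 1. Thus it is at distance at least $ca\sqrt T$ from $\cV_0$, and $\dist(D_\omega\cV_0,D_{\omega'}\cV_0)\ge ca$. The pairwise Kullback--Leibler divergences are at most $CNTa^2$, a small multiple of $|\mathcal T|$. Fano's inequality gives the term $N^{-1/2}$.

Taking the largest of the bounds proves both parts. Steps 1 and 3 use only normal outcomes with variances in $[1,5]$. \qed

\section{Proof of Theorem \ref{thm.base}}\label{app.base}

We first fix notation. Let $G_{it}$ be the distribution function of $Y_{it}$. For $u\in\{\tau,u_1,\ldots,u_M\}$, put
\[
p_{it}=1/\dot Q_{it}(u),\qquad R_{it}(x)=G_{it}(Q_{it}(u)+x)-u-p_{it}x .
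\]
On a fixed neighborhood of $Q_{it}(u)$, the density lies in $[B^{-2},B]$ and is H\"older of order $s-1$. Outside it we use only that $G_{it}$ is bounded and monotone. This gives
\begin{align}
&|R_{it}(x)|\le C\min\{|x|,|x|^s\}&&\text{for all }x,\label{eq.R}\\
&\E[\rho_u(Y_{it}-Q_{it}(u)-x)-\rho_u(Y_{it}-Q_{it}(u))]\asymp x^2&&\text{for bounded }x.\label{eq.curv}
\end{align}
Let $H=\hat F'F/T$ and $e_t=H'^{-1}f_t-\hat f_t$. Let $\cG$ be generated by the labels and the outcomes in fold 0.

\begin{lem}\label{lem.pilot}
For each $\varepsilon>0$ there is $C_0$ such that, for large $N$ and every model in $\cP$, the following event in $\cG$ has probability at least $1-\varepsilon$. The matrix $H$ is invertible,
\[
(1-C_0/N)\frac{F'F}T\preceq H'H\preceq\frac{F'F}T,\qquad\sum_t|e_t|^2\le C_0,\qquad\sum_{i,l}\|\A_{il}\hat f_te_t'\|^2\le\frac{C_0}N,
\]
and, for all rows, columns and folds, $\A_{il}\hat f_t\hat f_t'\succeq I_r/2$ and $\A^{tl}\sum_m\lambda_i(u_m)\lambda_i(u_m)'\succeq I_r/(4B)$.
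\end{lem}

From now on we work on this event and condition on $\cG$. Constants may depend on $\varepsilon$. The cells outside fold 0 remain independent with their original laws, and $|e_t|\le C$. At level $u$, let $\theta_i=H\lambda_i(u)$ and $\nu_i=H\dot\lambda_i(u)$. Then
\begin{equation}\label{eq.id}
Q_{it}(u)=\theta_i'(\hat f_t+e_t),\qquad p_{it}\,\nu_i'(\hat f_t+e_t)=1,\qquad|\theta_i|\le B^2 .
\end{equation}
Let $a_i=h^s+\sum_l\|\A_{il}\hat f_te_t'\|$. We have $a_i\le Ch$ and $N^{-1}\sum_ia_i^2\le Ch^{2s}$.

\begin{lem}\label{lem.row}
In Algorithm \ref{alg1}, $|\hat\nu_i|+|\hat\theta_i|\le C$. Let $W_i=1+|\check\theta_i-\theta_i|/h$ and $\mu_i=\E[\hat\theta_i\mid\check\theta_i,\hat\nu_i]-\theta_i$.
\begin{itemize}
\item[(i)] $\E W_i^q\le C_q$ for every $q\ge1$.
\item[(ii)] $|\E[\hat\nu_i\mid\check\theta_i]-\nu_i|\le CW_i^4h^{s-1}$ and $\E|\hat\nu_i-\nu_i|^2\le Ch^{s-1}$.
\item[(iii)] $|\mu_i|\le CW_i^2(a_i+h|\hat\nu_i-\nu_i|)$, $|\E\hat\theta_i-\theta_i|\le Ca_i$, and $\E|\hat\theta_i-\theta_i|^4\le Ch^4$.
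\end{itemize}
\end{lem}

\begin{lem}\label{lem.spec}
Let $\Theta=\Lambda H'$ and $\delta\ge1/N$. Suppose $\hat\Theta_a=\Theta+D_a+V_a$ for $a=1,2$, where the $D_a$ are measurable with respect to some $\cG'\supseteq\cG$ and $\|D_a\|_F=O_p(\sqrt N\delta)$. Suppose that, given $\cG'$, the $2N$ rows of $V_1$ and $V_2$ are independent and centered, with second moments at most $C/N$. Then \eqref{eq.up1} and \eqref{eq.up2} hold.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.base}]
Different units and different runs use disjoint cells, so they are independent given $\cG$. For the quantile target, Lemma \ref{lem.row}(iii) verifies the conditions of Lemma \ref{lem.spec} with $\cG'=\cG$ and $\delta=h^s$. For the mean target, put $\theta_i=H\lambda_i$. Then $\E\hat\theta_i-\theta_i=S_i^{-1}(\A_i\hat f_te_t')\theta_i$, and the variance is at most $C/N$ because $\E Y_{it}^2\le B$. By Lemma \ref{lem.pilot}, Lemma \ref{lem.spec} applies with $\delta=1/N$, which gives the same rates as $\delta=0$.
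\end{proof}

\section{Proof of Theorem \ref{thm.dec}}\label{app.dec}

We keep the conventions of Appendix \ref{app.base}. Let $\eta=(s-1)/2$ and $\xi=N^{2\epsilon_s}=h^{-\eta(2-s)/2}$. Then
\begin{equation}\label{eq.xi}
\xi h^{s+\eta(2-s)}+\xi h^2=o(\delta_N),\qquad\xi h^{s-1}\le1,\qquad\xi^2h\le1 .
\end{equation}
Define $\varphi_{it}(x)=\int K_{it}(y)R_{it}(x+y)\,dy$, with $R_{it}$ taken at level $\tau$. For one run of Algorithm \ref{alg2}, let $\cG_1$ be generated by $\cG$ and the output of step 1. Let $\cG_2$ be generated by $\cG_1$ and all the $\hat e_t$.

\begin{lem}\label{lem.kernel}
Suppose $v_{it}\le Ch^2$. Then $K_{it}$ is even, $\int K_{it}=1$, and $\int(1+|y|/h)|K_{it}(y)|\,dy\le C\xi$. For $0\le j\le3$ and a standard normal $Z$, with $v_{it}$ held fixed,
\[
|\varphi_{it}^{(j)}(x)|\le C\xi h^{-j}(h+|x|)^s,\qquad|\E\varphi_{it}(\sqrt{v_{it}}\,Z)|\le C\delta_N .
\]
\end{lem}

\begin{lem}\label{lem.col}
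Let $b_t=\E[\hat e_t\mid\cG_1]-e_t$ and $\theta_{im}=H\lambda_i(u_m)$. On an event in $\cG_1$ of probability at least $1-\varepsilon$, we have $\Sigma_t\succeq cI_r$ for all $t$, and
\[
\frac1N\sum_{i,m}|\hat\theta_{im}-\theta_{im}|^2\le Ch^2,\qquad\frac1T\sum_t|b_t|\le Ch^{1+\eta},\qquad\frac1T\sum_t|b_t|^2\le Ch^2 .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.dec}]
Work on the event of Lemma \ref{lem.col}. There $\Delta_{it}:=\tilde Q_{it}-Q_{it}(\tau)$ is bounded. Write $\langle x\rangle=T^{-1}\sum_t\E[x_t\mid\cG_1]$. Put $\pi_i=a_i/h+h^\eta$, so that $h\le\pi_i\le C$ and $N^{-1}\sum_i\pi_i^2\le Ch^{2\eta}$.

\emph{Step 1: the error $\Delta_{it}$.} Let $\mathcal F_i$ be generated by $\cG_1$, $\check\theta_i$ and $\hat\nu_i$. It determines $v_{it}$ and $\varphi_{it}$. Write $\Delta_{it}=\beta_{it}+\zeta_{it}$, where
\[
\beta_{it}=\E[\Delta_{it}\mid\mathcal F_i]=\mu_i'\hat f_t+\check\theta_i'b_t+(\check\theta_i-\theta_i)'e_t .
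\]
Lemmas \ref{lem.row} and \ref{lem.col} give $\langle|\beta_i|\rangle\le Ch\pi_i$ and $\langle\beta_i^2\rangle\le Ch^2$. By H\"older's inequality,
\begin{equation}\label{eq.beta}
\langle|\beta_i|^s\rangle\le\langle|\beta_i|\rangle^{2-s}\langle\beta_i^2\rangle^{s-1}\le Ch^s\pi_i^{2-s}.
\end{equation}

Given $\mathcal F_i$, $\zeta_{it}$ is a sum of at most $N+T$ independent centered terms, one per cell, each bounded by $C/N$. Its variance $v_{it}^\circ$ and $v_{it}$ are therefore at most $Ch^2$. Two indicators of one cell with success probabilities $q,q'$ have covariance $\min(q,q')-qq'$, a Lipschitz function of $(q,q')$. By \eqref{eq.R}, each probability differs from its nominal level by at most a constant times the error in its threshold. Averaging these errors over the row and over the column gives
\[
|v_{it}^\circ-v_{it}|\le Ch^2(W_ih+|e_t|).
\]

\emph{Step 2: deconvolution.} Condition on $\mathcal F_i$. We pass from $\E\varphi_{it}(\Delta_{it})$ to $\E\varphi_{it}(\sqrt{v_{it}}Z)$ in three moves, each controlled by Lemma \ref{lem.kernel}.

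Removing $\beta_{it}$ costs at most $C\xi(h^{s-1}|\beta_{it}|+|\beta_{it}|^s)$. Here we use the bound on $\varphi_{it}'$ if $|\beta_{it}|\le h$, and the bound on $\varphi_{it}$ otherwise.

Next, replace the terms of $\zeta_{it}$ one at a time by normal variables with the same variances. All hybrid sums have second moment $O(h^2)$. A third order Taylor expansion therefore bounds the total cost by $C(N+T)N^{-3}\xi h^{s-3}\le C\xi h^{s+1}$.

Finally, $\partial_v\E\varphi_{it}(\sqrt vZ)=\frac12\E\varphi_{it}''(\sqrt vZ)$, so changing the variance costs at most $C\xi h^{s-2}|v_{it}^\circ-v_{it}|$. Together,
\[
|\E[\varphi_{it}(\Delta_{it})\mid\mathcal F_i]|\le C\delta_N+C\xi\big\{h^{s-1}|\beta_{it}|+|\beta_{it}|^s+h^s(W_ih+|e_t|)\big\}.
\]
By \eqref{eq.beta},
\begin{equation}\label{eq.dec}
\frac1T\sum_t|\E[\varphi_{it}(\Delta_{it})\mid\cG_1]|\le C\delta_N+C\xi h^s\pi_i^{2-s}.
\end{equation}

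\emph{Step 3: bias.} Given all folds but the last, $I_{it}$ has mean $\tau+p_{it}\Delta_{it}+\varphi_{it}(\Delta_{it})$, because $K_{it}$ is even and integrates to one. The corresponding mean of $\tilde\theta_i-\theta_i$ is
\begin{equation}\label{eq.mean}
S_i^{-1}\A_i\Big[\hat f_t\big\{e_t'\theta_i+(1-p_{it}\hat\nu_i^{*\prime}\hat f_t)\Delta_{it}-(\hat\nu_i^{*\prime}\hat f_t)\varphi_{it}(\Delta_{it})\big\}\Big].
\end{equation}
The vector $\hat\nu_i^*$ is independent of the other variables in \eqref{eq.mean}. Its mean $\bar\nu_i$ satisfies $|1-p_{it}\bar\nu_i'\hat f_t|\le C(h^{s-1}+|e_t|)$, by \eqref{eq.id} and Lemma \ref{lem.row}. Thus
\[
D_i:=\E[\tilde\theta_i\mid\cG_2]-\theta_i=S_i^{-1}\A_i[\hat f_t(e_t'\theta_i+g_{it})],
\]
where
\[
g_{it}=\E\big[(1-p_{it}\bar\nu_i'\hat f_t)\Delta_{it}-(\bar\nu_i'\hat f_t)\varphi_{it}(\Delta_{it})\mid\cG_2\big].
\]
Given $\cG_1$, $g_{it}$ is a function of $\hat e_t$ alone, so the $g_{it}$ are independent across $t$. By Step 1 and \eqref{eq.dec},
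\[
\frac1T\sum_t|\E[g_{it}\mid\cG_1]|\le C(h^2+\delta_N+\xi h^s\pi_i^{2-s}).
\]
Since $\Delta_{it}$ is bounded, $\langle g_i^2\rangle\le C\xi^2\langle(h+|\Delta_i|)^2\rangle\le C\xi^2h^2$. Hence the variance of $D_i$ given $\cG_1$ is at most $C\xi^2h^4$. Jensen's inequality gives $N^{-1}\sum_i\pi_i^{2(2-s)}\le Ch^{2\eta(2-s)}$. With Lemma \ref{lem.pilot} and \eqref{eq.xi}, we conclude that
\[
\frac1N\sum_i\E[|D_i|^2\mid\cG_1]\le C\big(\delta_N^2+\xi^2h^{2s+2\eta(2-s)}+\xi^2h^4\big)\le C\delta_N^2 .
\]

\emph{Step 4: variance.} We have $\E[|\hat e_t|^2\mid\cG_1]\le C(|e_t|^2+|b_t|^2+h^2)$. So $\sum_t|\hat e_t|^2\le C$ on an event in $\cG_2$ of probability at least $1-\varepsilon$. On that event,
\[
d_i^2:=\frac1T\sum_t(h+|\Delta_{it}|)^2\le C(h^2+|\hat\theta_i-\theta_i|^2),\qquad\E[d_i^4\mid\cG_2]\le Ch^4 .
\]
The norm of \eqref{eq.mean} is at most $C(d_i+\xi d_i^s)$, which has second moment $O(h^2)$ by \eqref{eq.xi}. Given all folds but the last, the Cauchy--Schwarz inequality and \eqref{eq.R} yield
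\[
\E(I_{it}-1\{Y_{it}\le Q_{it}(\tau)\})^2\le C\int|K_{it}|\cdot\int|K_{it}(y)|\,|\Delta_{it}+y|\,dy\le C\xi^2(h+|\Delta_{it}|).
\]
The variance contributed by the last fold is thus at most $C(1+\xi^2d_i)/T$, whose mean is $O(h^2)$. Therefore $\E[|\tilde\theta_i-\theta_i|^2\mid\cG_2]\le C/N$ for every $i$.

Let $\cG'$ be generated by the fields $\cG_2$ of the two runs. Given $\cG'$, the $2N$ estimates use disjoint cells and are independent. Lemma \ref{lem.spec} with $\delta=\delta_N$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm.sel}}

In each case claimed to be selectable, Theorem \ref{thm.base} or \ref{thm.dec} gives
\[
\max_j|\hat\sigma_j-\sigma_j|=O_p\big(N^{(\alpha-1)/2}/\sqrt{\log N}\big),
\]
which is of smaller order than the threshold. The ratio of $\sigma_j$ to the threshold tends to infinity if $\alpha_j\ge\alpha$, and to zero otherwise. So $\hat r(\alpha)$ is consistent.

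In each case claimed not to be selectable, $N^{(\alpha-1)/2}\le\psi(\delta_N)$ for large $N$. Apply Theorem \ref{thm.lower}(i) with $k=2$ and $\beta=cN^{(\alpha-1)/2}$. Sequences from $\mathcal H_0$ are regular with $r(\alpha)=1$, and sequences from $\mathcal H_1$ are regular with $r(\alpha)=2$. For every large $N$, any selector errs with probability at least $1/4$ in one of the two sets. One set occurs infinitely often, and it supplies a regular sequence along which the selector is inconsistent. \qed

\section*{Supplemental Appendix: Proofs of the Lemmas}

We use two standard results. First, an $N\times T$ matrix with independent, centered, uniformly bounded entries has expected operator norm $O(\sqrt N)$ \citep[Theorem 4.4.5]{Ve}. Second, let $\phi_n$ be independent random 1-Lipschitz functions with $\phi_n(0)=0$, and let $\epsilon_n$ be independent signs. For $q\ge1$ and $x$ ranging over a bounded set, symmetrization and contraction \citep[Theorem 4.12]{LT} give
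\[
\Big\|\sup_x\Big|\sum_n\{\phi_n(x_n)-\E\phi_n(x_n)\}\Big|\Big\|_{L^q}\le4\Big\|\sup_x\Big|\sum_n\epsilon_nx_n\Big|\Big\|_{L^q}.\tag{S.1}
\]

We also use the following peeling argument. Suppose that a random criterion $\mathcal R$ and a function $D\ge0$ satisfy
\[
\E\mathcal R\ge cD^2-Ca^2,\qquad\Big\|\sup_{D\le y}|\mathcal R-\E\mathcal R|\Big\|_{L^q}\le Cay\quad(y>0).\tag{S.2}
\]
If $\mathcal R(\hat x)\le0$, then $\Pr\{D(\hat x)>za\}\le C'z^{-q}$. Indeed, for large $z$, the event $2^jza<D(\hat x)\le2^{j+1}za$ forces the supremum at $y=2^{j+1}za$ to be at least $c4^jz^2a^2/2$. Markov's inequality bounds its probability by $C(2^jz)^{-q}$, and we sum over $j\ge0$.

\begin{proof}[Proof of Lemma \ref{lem.pilot}]
The map $u\mapsto\lambda_i(u)\lambda_i(u)'$ is $2B^2$-Lipschitz. By the choice of $M$,
\[
\frac1{MN}\sum_m\Lambda(u_m)'\Lambda(u_m)\succeq\frac{I_r}{2B}.\tag{S.3}
\]
After normalization by $(F'F/T)^{1/2}$, the true parameters are feasible in \eqref{eq.pilot}. Let $\mathcal R$ be the criterion minus its value at the truth, and let $D^2=\sum_{m,i,t}(a_{im}'g_t-Q_{it}(u_m))^2$. Taking expectations over outcomes and labels, \eqref{eq.curv} gives $\E\mathcal R\ge cD^2$.

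Each of the $M$ error matrices has rank at most $2r$. So (S.1) bounds the expected supremum over $D\le y$ by $Cy\,\E\|(\epsilon_{it})\|\le Cy\sqrt N$. Thus (S.2) holds with $a=\sqrt N$ and $q=1$, and the minimizer has $D^2=O_p(N)$.

The rows of the fitted matrices lie in the column space of $\hat F$, and $F-\hat FH$ is the residual from projecting $F$ on that space. By (S.3),
\[
D^2\ge\sum_m\|\Lambda(u_m)(F-\hat FH)'\|_F^2\ge cN\|F-\hat FH\|_F^2 .
\]
Hence $\|F-\hat FH\|_F=O_p(1)$. The identity $F'F=TH'H+(F-\hat FH)'(F-\hat FH)$ gives the bounds on $H$. The bound on $\sum_t|e_t|^2$ follows because the $e_t'$ are the rows of $(F-\hat FH)H^{-1}$.

Next, $\sum_t\hat f_te_t'=0$. Let $\Xi$ have entries $J1\{\ell_{it}=l\}-1$. For coordinates $a$ and $b$, the vector $(\A_{il}\hat f_{ta}e_{tb})_{i\le N}$ equals $T^{-1}\Xi\,(\hat f_{ta}e_{tb})_{t\le T}$. Its squared norm is at most $CT^{-2}\|\Xi\|^2\sum_t|e_t|^2=O_p(1/N)$.

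Finally, by Hoeffding's inequality and a union bound, all the averages $\A_{il}f_tf_t'$ and $\A^{tl}\sum_m\lambda_i(u_m)\lambda_i(u_m)'$ are within $o_p(1)$ of their means. The last two claims follow from $\hat f_t=H'^{-1}f_t-e_t$ and (S.3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.row}]
Boundedness follows from the definitions. We drop the index $i$ from the estimates.

(i) Let $\mathcal R(x)=\A[\rho_u(Y_t-x'\hat f_t)-\rho_u(Y_t-\theta'\hat f_t)]$. By \eqref{eq.curv}, \eqref{eq.id} and Lemma \ref{lem.pilot}, $\E\mathcal R(x)\ge c|x-\theta|^2-Ch^2$. By (S.1) and Khintchine's inequality, the second condition in (S.2) holds with $D=|x-\theta|$, $a=h$ and every $q$.

(ii) Condition on $\check\theta$. Let
\[
\Delta_t=\check\theta'\hat f_t-Q_t(u)=\hat f_t'(\check\theta-\theta)-e_t'\theta,
\]
so that $\A\Delta_t^2\le CW^2h^2$ on every fold. The indicator in $\hat\Omega$ has mean $p_th+R_t(\Delta_t+h)-R_t(\Delta_t)$. Put $\Omega=\A p_t\hat f_t\hat f_t'\succeq I_r/(2B^2)$. By \eqref{eq.R},
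\[
\|\E\hat\Omega-\Omega\|\le CW^2h^{s-1},\qquad\E\|\hat\Omega-\E\hat\Omega\|^2\le\frac C{Th^2}\A(h+|\Delta_t|)\le CWh .
\]
Therefore $\E\|\hat\Omega-\Omega\|^2\le CW^4h^{s-1}$.

The truncated inverse in step 2 differs from $\Omega^{-1}$ by at most $C\|\hat\Omega-\Omega\|$. It differs from $\Omega^{-1}-\Omega^{-1}(\hat\Omega-\Omega)\Omega^{-1}$ by at most $C\|\hat\Omega-\Omega\|^2$. These are Taylor bounds if $\|\hat\Omega-\Omega\|\le1/(4B^2)$, and follow from boundedness of the inverses otherwise. By \eqref{eq.id}, $\Omega^{-1}\A\hat f_t=\nu+O(h)$. This proves (ii), after taking expectations with (i) for the second claim.

(iii) Given $\check\theta$ and $\hat\nu$, the score $u-1\{Y_t\le\check\theta'\hat f_t\}$ has mean $-p_t\Delta_t-R_t(\Delta_t)$. Also, by \eqref{eq.id},
\[
p_t\hat\nu'\hat f_t=1+p_t\hat f_t'(\hat\nu-\nu)-p_te_t'\nu .
\]
Substituting both into step 3 cancels $\check\theta-\theta$ and leaves
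\[
\mu=S^{-1}(\A\hat f_te_t')\theta-S^{-1}(\A p_t\Delta_t\hat f_t\hat f_t')(\hat\nu-\nu)+O(W^2h^s).
\]
This gives the first bound. Taking expectations given $\check\theta$ and using (ii) gives $|\E[\mu\mid\check\theta]|\le CW^5a_i$, and hence the second bound. Finally, $|\mu|\le CW^2h$, and $\hat\theta-\theta-\mu$ is conditionally a sum of at most $T$ independent centered terms bounded by $C/T$. This gives the fourth moment.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.spec}]
Let $\Pi$ project on the span of the columns of $\Theta$, $D_1$ and $D_2$. It is $\cG'$-measurable and has trace at most $3r$. By independence, given $\cG'$,
\[
\E\|\Pi V_a\|_F^2\le C/N,\qquad\E\|V_1'V_2\|_F^2\le C/N .
\]
Put $X=\Theta/\sqrt N$, $X_a=\Pi\hat\Theta_a/\sqrt N$ and $\bar X=(X_1+X_2)/2$. Then $\|X_a-X\|=O_p(\delta)$ and $\hat\Theta_1'\hat\Theta_2/N=X_1'X_2+V_1'(I-\Pi)V_2/N$. Consequently,
\[
\hat A=\bar X'\bar X-\tfrac14(X_1-X_2)'(X_1-X_2)+O_p(N^{-3/2})=\bar X'\bar X+O_p(\delta^2+N^{-3/2}).
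\]
By Lemma \ref{lem.pilot}, the singular values of $X$ are $\sigma_j(1+O(1/N))$. Weyl's inequalities and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ now give \eqref{eq.up1}.

For \eqref{eq.up2}, we may assume that $\delta/\sigma+N^{-3/2}/\sigma^2$ is below any given constant, since $\dist\le1$. We apply the $\sin\Theta$ theorems \citep[Chapter V]{SS}. The leading $k$-dimensional right singular space of $\bar X$ is within $O_p(\delta/\sigma)$ of the row space of $X$. The leading eigenspace of $\hat A$ is within a further $O_p((\delta^2+N^{-3/2})/\sigma^2)$.

The map $\hat F/\sqrt T$ is an isometry. It sends the row space of $X$ to the set of vectors $\hat FHx$ with $x$ in the row space of $\Lambda$. This set is within $O(N^{-1/2})$ of $\cV$, because $|Fx-\hat FHx|\le C|x|\le CN^{-1/2}|Fx|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.kernel}]
Drop the indices. By \eqref{eq.K}, $w\asymp h/\sqrt{\log N}$ and $K(y)=w^{-1}k_a(y/w)$. Here $k_a$ has Fourier transform $\chi(\omega)e^{a\omega^2/2}$, with $a=v/w^2\le\epsilon_s\log N$. This transform is even and equals one at zero. Four integrations by parts give, for $j\le3$,
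\[
|k_a^{(j)}(y)|\le C(1+a)^4e^{a/2}(1+|y|)^{-4}\le CN^{\epsilon_s}(1+|y|)^{-4}.
\]
This proves the integral bound. With \eqref{eq.R}, it also gives $|\varphi^{(j)}(x)|\le CN^{\epsilon_s}w^{-j}(w+|x|)^s$, and a second factor $N^{\epsilon_s}$ absorbs the powers of $\log N$. The convolution of $K$ with $N(0,v)$ has transform $\chi(w\omega)$. Hence
\[
\E\varphi(\sqrt vZ)=\int k_0(y)R(wy)\,dy=O(w^s)=O(\delta_N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.col}]
Let $\nu_{im}=H\dot\lambda_i(u_m)$ and $\Gamma_t=\A^t\sum_m\hat\theta_{im}(\hat\theta_{im}-\theta_{im})'$. The summands of $\Gamma_t$ are independent across $i$. By Lemma \ref{lem.row}, they have means $O(a_i+h^2)$ and second moments $O(h^2)$. So $\E\|\Gamma_t\|^2\le Ch^{2s}$. By Markov's inequality, with probability at least $1-\varepsilon$,
\[
\frac1N\sum_{i,m}|\hat\theta_{im}-\theta_{im}|^2\le Ch^2,\qquad\frac1N\sum_{i,m}|\hat\nu_{im}-\nu_{im}|^2\le Ch^{2\eta},\qquad\frac1T\sum_t\|\Gamma_t\|^2\le Ch^{2s}.
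\]
The first bound and Lemma \ref{lem.pilot} give $\Sigma_t\succeq cI_r$ for all $t$.

The threshold in step 2 of Algorithm \ref{alg2} has error
\[
\Delta=\hat\theta_{im}'\hat f_t-Q_{it}(u_m)=(\hat\theta_{im}-\theta_{im})'(\hat f_t+e_t)-\hat\theta_{im}'e_t .
\]
By \eqref{eq.R} and \eqref{eq.id}, the conditional mean of $(\hat\nu_{im}'\hat f_t)(u_m-1\{Y_{it}\le\hat\theta_{im}'\hat f_t\})$ is
\[
-\Delta+O\big\{(|\hat\nu_{im}-\nu_{im}|+|e_t|)|\Delta|+|\Delta|^s\big\}.
\]
The term $-\Delta$ contributes $e_t-\Sigma_t^{-1}\Gamma_t(\hat f_t+e_t)$ to $\E[\hat e_t\mid\cG_1]$. The Cauchy--Schwarz inequality and $|e_t|\le C$ then give
\[
|b_t|\le C\big\{\|\Gamma_t\|+h^\eta(h+|e_t|)+(h+|e_t|)^s\big\}.
\]
The two bounds on $b_t$ follow from $T^{-1}\sum_t|e_t|^2\le Ch^2$, $|e_t|\le C$ and $s\ge1+\eta$.
\end{proof}

\end{document}
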